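# The Price of Anytime Minibatching: Minimax Regret on Every Sample Path

Claude

*Autonomous unpublished manuscript*

## Abstract

Ending each epoch on a clock protects a distributed learner from slow nodes. It also forces the learner to commit to a model before knowing how many samples the epoch will bring. The regret of Anytime Minibatch has been bounded on every sequence of minibatch sizes, and we determine how far such a bound can be improved. For smooth convex objectives with bounded gradient variance, we give the minimax regret of every sequence up to universal constants. We then show that no method can attain this regret on all sequences without seeing them in advance. Over $\tau$ epochs, the price of not seeing them is a factor of $\Theta(\sqrt{\log\log\tau})$. The lower bound covers randomized methods and holds even if communication is instantaneous and all problem parameters are known. A proximal method with an adaptive batch size matches it.

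## 1 Introduction

Large online learning systems divide a data stream among machines whose speeds fluctuate. Anytime Minibatch (AMB), due to Ferdinand et al. (2019), copes with this by fixing the length of an epoch. The platform then decides the number $b(t)$ of gradients completed in epoch $t$. It also decides the number $c(t)\ge b(t)$ of samples on which the current model is charged. The sequence of these pairs is the *sample path*. With exact consensus, Theorem 2 of that paper bounds the regret on any path by

$$c_{\max}\big[F(w(1))-F(w^*)+\beta(\tau)h(w^*)\big]+\tfrac12\sigma^2c_{\max}\sqrt m. \tag{1}$$

Here $m=\sum_t c(t)$, $c_{\max}=\max_t c(t)$, and $\beta(\tau)h$ is the regularizer used in dual averaging.

This raises two questions. What is the least regret that a given path permits? Can it be attained when the path is revealed one epoch at a time? Results on the time needed to reach one target accuracy answer neither question. Regret adds up errors at many time scales, and a single problem cannot be maximally hard at all of them.

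We answer the first question with an explicit formula (Theorem 1). The answer to the second is no. Every method that learns the path as it goes loses a factor of order $\sqrt{\log\log\tau}$ on some path (Theorem 4), and one method never loses more (Theorem 3).

We impose convexity and smoothness on the expected loss, which is how the proof of (1) uses them. Our upper bounds therefore cover the individually convex and smooth losses assumed for AMB. Our lower bounds use the larger class, as Remark 1 explains.

## 2 Related work

Dekel et al. (2012) obtained the optimal $O(\sqrt m)$ regret with fixed minibatches. Al-Lawati & Draper (2020) extended AMB to delayed gradients with i.i.d. minibatch sizes. Lower bounds on the final error of parallel methods appear in Woodworth et al. (2018; 2021) and Tyurin & Richtárik (2023).

The two closest works are Tyurin (2024) and Carmon & Hinder (2024). The first determines the time to reach a given accuracy under arbitrary worker speeds, and its optimal method needs no advance knowledge of those speeds. We show that this last property fails for regret. The second proves a price of $\sqrt{\log\rho}$ when the distance to the optimum is known only within a factor $\rho$. We borrow its idea of a test with unequal error costs, although all our parameters are known.

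Hinder & Jiang (2026) study asymptotic rates on a fixed instance. Kornowski & Shamir (2026) and Li et al. (2026) prove logarithmic penalties for horizon-free step sizes in SGD. Our bounds concern all first-order methods, and expected regret rather than time-uniform confidence.

Our algorithm combines proximal point steps (Rockafellar, 1976), accelerated stochastic approximation (Ghadimi & Lan, 2012), and gradient pooling (Tyurin & Richtárik, 2023). Its batch sizes follow the gradient norm, as in Byrd et al. (2012) and Levy (2017). The hard instances use smoothed maxima (Guzmán & Nemirovski, 2015) and randomly masked chains (Arjevani et al., 2023; Woodworth et al., 2021). The new step is to make many chains share one variance budget. Without its deletions, the sum (5) below has the form of Sawyer's (1990) duality formula for monotone functions.

## 3 System model and algorithm

The nodes minimize $F(w)=\mathbb E[f(w,x)]$ over a convex set $W$, and $w^*$ denotes a minimizer. Consensus is exact, as in a master-worker system, so all nodes share one iterate $w(t)\in W$. Epoch $t$ returns $b(t)\ge1$ gradients $\nabla f(w(t),x)$ at fresh i.i.d. samples. The path $\pi=(b(t),c(t))_{t\le\tau}$ is fixed before any data are drawn. With $\Delta(w)=F(w)-F(w^*)$, the regret is

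$$R(\tau)=\sum_{t=1}^\tau c(t)\,\mathbb E\,\Delta(w(t)).$$

Our algorithm uses the constants $K,D,\sigma$ of Sec. 4.1. It starts from any $p_0\in W$ and runs in stages $j=1,2,\dots$. Stage $j$ approximately minimizes

$$\Phi_j(w)=F(w)+\tfrac{\mu_j}2\|w-p_{j-1}\|^2,\qquad \mu_j=K4^{-j},$$

in $G_j=2^{j+7}$ steps. Put $a_i=i/(4K)$, $A_i=i(i+1)/(8K)$ and $\alpha_i=a_i/A_i$. Given a tolerance $r_j>0$, the stage has sample budget

$$N_j=A_{G_j}^2\sigma^2/r_j^2.$$

It sets $v_0=\bar v_0=p_{j-1}$ and repeats the first two phases below for $i=1,\dots,G_j$.

**Compute Phase:** The nodes hold the iterate at $y_i=(1-\alpha_i)\bar v_{i-1}+\alpha_iv_{i-1}$ for whole epochs, until they have at least $N_j/G_j$ gradients. Let $g_i$ be the average of these gradients.

**Update Phase:** The nodes compute

$$v_i=\arg\min_{v\in W}\Big\{a_i\langle g_i,v\rangle+\tfrac{a_i\mu_j}2\|v-p_{j-1}\|^2+\tfrac{1+\mu_jA_{i-1}}2\|v-v_{i-1}\|^2\Big\} \tag{2}$$

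and $\bar v_i=(1-\alpha_i)\bar v_{i-1}+\alpha_iv_i$.

**Restart Phase:** After the last step they set $p_j=\bar v_{G_j}$. The *adaptive* choice of tolerances is

$$r_1=D,\qquad r_{j+1}=\max\Big\{\|p_j-p_{j-1}\|,\ \frac{r_j}2,\ \frac D{j+1}\Big\}. \tag{3}$$

With this choice the algorithm uses neither $\tau$ nor the numbers $c(t)$.

## 4 Analysis

### 4.1 Preliminaries

Fix $K,D,\sigma>0$. A problem, in any finite dimension, is *admissible* if $W$ is compact and convex with diameter at most $D$, each $f(\cdot,x)$ is differentiable, $F$ is convex with $K$-Lipschitz gradient, and for all $w\in W$,

$$\mathbb E\nabla f(w,x)=\nabla F(w),\qquad \mathbb E\|\nabla f(w,x)-\nabla F(w)\|^2\le\sigma^2,\qquad \Delta(w)\le KD^2. \tag{4}$$

The last condition normalizes the initial error. It is automatic when $\nabla F(w^*)=0$.

A method knows $W,K,D,\sigma,\tau$, sees every computed gradient, and may randomize. An *anytime* method learns $b(t)$ and $c(t)$ only after choosing $w(t)$. Let $\mathcal R(\mathsf A,\pi)$ be the worst regret of method $\mathsf A$ on path $\pi$ over admissible problems. Let $\mathcal R^*(\pi)$ be its infimum over methods that are told $\pi$ in advance. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

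### 4.2 Sample path analysis

Let $C(t)=\sum_{s\le t}c(s)$. Let $B_k(t)$ be the sum of $b(1),\dots,b(t-1)$ after the $k$ largest terms are deleted. For $\theta>0$ define

$$\widetilde B(t)=B_{\lfloor\sqrt{C(t)/\theta}\rfloor}(t),\qquad V(\theta)=\sum_{t:\,C(t)>\theta}\frac{c(t)\,C(t)}{\widetilde B(t)}, \tag{5}$$

where division by zero gives $\infty$. The function $V$ is nonincreasing.

**Theorem 1.** *For every sample path,*

$$\mathcal R^*(\pi)\asymp\Gamma(\pi):=\inf_{\theta>0}\Big\{\theta KD^2+\sigma D\sqrt{V(\theta)}\Big\}.$$

The upper bound is proved in App. B and the lower bound in App. E.

The deletions in (5) reflect the fact that a very large minibatch still probes only one point. The square root shows that difficulties at different time scales combine in $\ell_2$. When communication takes a bounded share of each epoch, the formula removes the factor $c_{\max}$ from the leading term of (1).

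**Corollary 2.** *If $c(t)\le\ell\, b(t)$ for all $t$, then $\Gamma(\pi)\le4\ell c_{\max}KD^2+\sigma D\sqrt{2\ell m}$.*

To see this, take $\theta=4\ell c_{\max}$. If $C(t)>\theta$, the earlier minibatches total at least $3C(t)/(4\ell)$. The deleted ones total at most $c_{\max}C(t)/\theta=C(t)/(4\ell)$. Hence $V(\theta)\le2\ell m$.

### 4.3 Anytime regret analysis

The method behind Theorem 1 computes its tolerances from the whole path. Rule (3) comes close without this information.

**Theorem 3.** *On every path with $\tau\ge16$ and every admissible problem, the algorithm with rule (3) satisfies*

$$R(\tau)\lesssim\inf_{\theta>0}\Big\{\theta KD^2+\sigma D\sqrt{V(\theta)\log\log\tau}\Big\}.$$

The proof is in App. C. For a random path that is independent of the data, one may take expectations of both sides.

## 5 Burst analysis

The extra factor in Theorem 3 is necessary, even when no samples are lost to communication.

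**Theorem 4.** *There is a $\tau_0$, depending only on $KD/\sigma$, with the following property. For every $\tau\ge\tau_0$ and every anytime method $\mathsf A$, some path $\pi$ of length $\tau$ with $c(t)=b(t)$ satisfies*

$$\mathcal R(\mathsf A,\pi)\gtrsim\sqrt{\log\log\tau}\;\Gamma(\pi).$$

The proof, in App. F, starts from a path with $J\asymp\log\tau/\log\log\tau$ bursts of speed. A burst at epoch $t$ is sized so that the usual error $\sigma D/\sqrt t$ costs one unit there. Adding these costs gives $J$ units, and considering one burst gives one unit. The minimax regret is of order $\sqrt J$ units.

Before each burst, the method must decide whether to move far along a direction that appears to descend. Declining is costly if that burst turns out $\sqrt J$ times larger than on the base path. False alarms are costly because they accumulate over $J$ bursts. The method therefore needs a false alarm probability that is polynomially small in $J$, and this costs a factor $\sqrt{\log J}$ in sensitivity.

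Theorems 1, 3 and 4 together give the price of not knowing the path.

**Corollary 5.** *For all sufficiently large $\tau$, with the supremum taken over paths of length $\tau$,*

$$\inf_{\mathsf A\text{ anytime}}\ \sup_\pi\frac{\mathcal R(\mathsf A,\pi)}{\mathcal R^*(\pi)}\asymp\sqrt{\log\log\tau}.$$

**Remark 1.** Both lower bounds use high dimension. The hard losses for Theorem 1 are convex, but only their mean is guaranteed to be $K$-smooth. The hard losses for Theorem 4 have a convex $K$-smooth mean but are not individually convex. We do not know whether either lower bound persists when every loss is convex and $K$-smooth.

## 6 Conclusion

We found the minimax regret of every sample path for smooth convex objectives with bounded gradient variance and exact consensus. Learning the path online raises this regret by a worst-case factor of order $\sqrt{\log\log\tau}$, and an adaptive proximal method attains that factor. Inexact consensus and the smaller loss class of Remark 1 are not settled here.

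## A Bounds used in App. B and App. C

Continue the run past $\tau$ with $b(t)=1$ and no charge, so that every stage is defined. Let $\mathbb E_j$ denote expectation conditional on the history at the start of stage $j$. That history and the path determine the epochs occupied by every step of the stage. Given the earlier steps, the error $\xi_i=g_i-\nabla F(y_i)$ therefore has mean zero and second moment at most $\sigma^2G_j/N_j$.

Let $q_j$ minimize $\Phi_j$ over $W$, and put

$$\rho_j=\|q_j-p_{j-1}\|,\qquad \phi_j=\Phi_j(q_j)-F(w^*),\qquad \delta_j=\sqrt{2\big(\Phi_j(p_j)-\Phi_j(q_j)\big)/\mu_j}.$$

These definitions and strong convexity give

$$\|p_j-q_j\|\le\delta_j,\qquad \tfrac12\mu_j\rho_j^2\le\phi_j\le\tfrac12\mu_jD^2,\qquad \Delta(p_j)\le\phi_j+\tfrac12\mu_j\delta_j^2. \tag{6}$$

Set $\eta=2^{-11}$, so that $1/\eta\le\mu_jA_{G_j}\le2/\eta$.

**Lemma 6.** *For any tolerance $r_j$ determined at the start of stage $j$:*

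- (a) $\mathbb E_j\delta_j^2\le\eta(\rho_j^2+4r_j^2)$;
- (b) $\mathbb E_j\|p_j-w^*\|^2\le\|p_{j-1}-w^*\|^2-\phi_j/(2\mu_j)+4\eta r_j^2$;
- (c) $\mathbb E_j\Delta(y_i)\le6\big(\Delta(p_{j-1})+\mu_jr_j^2\big)$ *for every step $i$.*

*Proof.* Drop the index $j$. Write $p=p_{j-1}$, $A=A_G$ and $h(v)=\frac\mu2\|v-p\|^2$. Let $u\in W$ be determined at the start of the stage.

We have $\bar v_i-y_i=\alpha_i(v_i-v_{i-1})$ and $KA_i\alpha_i^2\le\frac12$. Smoothness and convexity at $y_i$ give

$$A_iF(\bar v_i)\le A_{i-1}F(\bar v_{i-1})+a_iF(u)+a_i\langle\nabla F(y_i),v_i-u\rangle+\tfrac14\|v_i-v_{i-1}\|^2.$$

The objective in (2) is $(1+\mu A_i)$-strongly convex, so

$$a_i\big[\langle g_i,v_i-u\rangle+h(v_i)-h(u)\big]\le\tfrac{1+\mu A_{i-1}}2\|v_{i-1}-u\|^2-\tfrac{1+\mu A_i}2\|v_i-u\|^2-\tfrac12\|v_i-v_{i-1}\|^2.$$

Also $A_ih(\bar v_i)\le A_{i-1}h(\bar v_{i-1})+a_ih(v_i)$, and

$$-a_i\langle\xi_i,v_i-u\rangle\le-a_i\langle\xi_i,v_{i-1}-u\rangle+a_i^2\|\xi_i\|^2+\tfrac14\|v_i-v_{i-1}\|^2.$$

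Add these four inequalities, sum over steps, and take expectations. Since $a_GG\le2A$, the noise through step $i$ contributes at most $a_GA_i\sigma^2G/N\le2\eta\mu r^2A_i$. Thus

$$\mathbb E_j\Big[A_i\big(\Phi(\bar v_i)-\Phi(u)\big)+\tfrac{1+\mu A_i}2\|v_i-u\|^2\Big]\le\tfrac12\|p-u\|^2+2\eta\mu r^2A_i. \tag{7}$$

Taking $u=q$ and $i=G$ proves (a).

For (b), take $u=w^*$ and use $\Phi(\bar v_i)\ge\Phi(q)$. This gives

$$\mathbb E_j\|v_i-w^*\|^2\le\|p-w^*\|^2+\frac{2A_i}{1+\mu A_i}\,(2\eta\mu r^2-\phi).$$

Average with weights $a_i/A$, noting that $p_j=\sum_i a_iv_i/A$. The average of $2A_i/(1+\mu A_i)$ is at most $2/\mu$. It is at least $A/(1+\mu A)\ge1/(2\mu)$, because $\sum_i2a_iA_i\ge A^2$. This proves (b).

For (c), take $u=p$ and put $X=\Delta(p)+\mu r^2$. Then (7) gives $\mathbb E_j\Delta(\bar v_i)\le X$ and $\mathbb E_j\|v_i-p\|^2\le2A_iX$. By convexity the second bound also holds for $\bar v_i$.

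The case $y_1=p$ is immediate. For $i\ge2$, the reflected point $2\bar v_{i-1}-y_i$ is a convex combination of $\bar v_{i-2}$ and $v_{i-1}$, since $\alpha_i\le\alpha_{i-1}$. It therefore lies in $W$. Adding the smoothness bounds around $\bar v_{i-1}$ for this point and for $y_i$ yields

$$\Delta(y_i)\le2\Delta(\bar v_{i-1})+K\alpha_i^2\|v_{i-1}-\bar v_{i-1}\|^2.$$

The expectation is at most $2X+8K\alpha_i^2A_iX\le6X$. ∎

Let $U_j$ be the total charge in stages $1,\dots,j$, with $U_0=0$. Part (c) implies

$$R(\tau)\le6\sum_{j\ge1}\mathbb E\big[(U_j-U_{j-1})\big(\Delta(p_{j-1})+\mu_jr_j^2\big)\big]. \tag{8}$$

Fix $\theta$ with $V=V(\theta)<\infty$. Let $\Psi(N)$ be the sum of $c(t)$ over those $t\le\tau$ with $C(t)>\theta$ and $\widetilde B(t)<N$.

**Lemma 7.** *We have $U_j\le4^{j+8}\theta+\Psi(N_1+\dots+N_j)$ and $\sum_{k\in\mathbb Z}4^{-k}\Psi(4^k)^2\le3V$.*

*Proof.* The first $j$ stages contain fewer than $2^{j+8}$ steps. Without its last epoch, each step has fewer gradients than its quota. So every epoch $t$ in these stages has $B_{2^{j+8}}(t)<N_1+\dots+N_j$. If $C(t)>4^{j+8}\theta$, the same bound holds for $\widetilde B(t)$. The remaining epochs carry total charge at most $4^{j+8}\theta$.

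For the second claim, every set $T$ of epochs satisfies $(\sum_{t\in T}c(t))^2\le2\sum_{t\in T}c(t)C(t)$. Apply this to each $\Psi(4^k)$, exchange the sums, and use $\sum_{k:4^k>B}4^{-k}\le4/(3B)$. ∎

## B Proof of the upper bound in Theorem 1

Let $\widehat N_j=\sup\{4^k:\Psi(4^k)\le4^j\theta\}$. This is at least $1$ because $\Psi(1)=0$, and it is infinite for large $j$. If $\widehat N_j=4^k$, then $4^j\theta<\Psi(4^{k+1})$. Grouping the indices $j$ by $k$ gives

$$\sum_j\frac{16^j\theta^2}{\widehat N_j}\le2\sum_k4^{-k}\Psi(4^{k+1})^2\le24V.$$

Choose the tolerances

$$r_j^2=2^{-j}D^2+\sigma^2A_{G_j}^2\sum_{i\ge j}\frac{2^{i-j+1}}{\widehat N_i}.$$

Since $A_{G_j}\lesssim4^j/K$, we get $\sum_jr_j^2\lesssim D^2+\sigma^2V/(K\theta)^2$.

Moreover $N_j\le2^{j-i-1}\widehat N_i$ for $j\le i$, so $N_1+\dots+N_i\le\widehat N_i$. Lemma 7 then gives $U_i\lesssim4^i\theta=\theta K/\mu_i$.

By (6) and Lemma 6(a), $\mathbb E\Delta(p_j)\le2\mathbb E\phi_j+\mu_jr_j^2$. Summing Lemma 6(b) gives $\sum_j\mathbb E\phi_j/\mu_j\le2D^2+\sum_jr_j^2$. Substituting these bounds and $\Delta(p_0)\le KD^2$ into (8),

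$$R(\tau)\lesssim\theta K\Big(D^2+\sum_jr_j^2\Big)\lesssim\theta KD^2+\frac{\sigma^2V(\theta)}{\theta K}.$$

Finally, apply this with $\theta'=\max\{\theta,\sigma\sqrt{V(\theta)}/(KD)\}$ in place of $\theta$. Since $V(\theta')\le V(\theta)$, the regret is $\lesssim\theta KD^2+\sigma D\sqrt{V(\theta)}$. ∎

## C Proof of Theorem 3

Put $\delta_0=0$ and $s_j=\max\{\rho_j,r_j,\delta_{j-1}\}$. Then $s_j$ is determined at the start of stage $j$, and $s_1=D$. Lemma 6(a) gives $\mathbb E_j\delta_j^2\le s_j^2/400$.

**Square summability.** Let $P=\sum\mathbb E\rho_j^2$ and $S=\sum\mathbb Er_j^2$, over any finite initial range of stages. Lemma 6(b) and (6) give $P\le4D^2+16\eta S$. Rule (3), the bound $\|p_j-p_{j-1}\|\le\rho_j+\delta_j$ and Lemma 6(a) give

$$S\le2D^2+3P+(\tfrac14+8\eta)S.$$

Hence $S\le14D^2+(\frac14+56\eta)S$, and it follows that

$$\sum_j\mathbb Es_j^2\lesssim D^2. \tag{9}$$

**Reducing regret to the $s_j$.** Evaluating $\Phi_j$ at $q_{j+1}$ shows that

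$$\phi_j\le\phi_{j+1}+\tfrac{\mu_j}2(\rho_{j+1}+r_{j+1})^2\le\phi_{j+1}+8\mu_{j+1}s_{j+1}^2.$$

Since $\phi_j\to0$, (6) yields $\Delta(p_{j-1})+\mu_jr_j^2\le11\sum_{i\ge j}\mu_is_i^2$ for $j\ge2$. The same bound holds for $j=1$ by (4). Exchanging sums in (8),

$$R(\tau)\le66\sum_j\mathbb E[U_j\mu_js_j^2]. \tag{10}$$

**Bounding the sample budgets.** Let $T_j(p)$ minimize $F+\frac{\mu_j}2\|\cdot-p\|^2$ over $W$. The map $p\mapsto p-T_j(p)$ is 1-Lipschitz (Rockafellar, 1976). The vector $\mu_i(p_{i-1}-q_i)$ is a subgradient at $q_i$ of $F$ plus the indicator of $W$. Monotonicity of subgradients therefore gives $\|q_i-T_j(q_i)\|\le\mu_i\rho_i/\mu_j$. For $j>i$ we conclude that

$$\rho_j\le4^{j-i}\rho_i+\|p_{j-1}-q_i\|. \tag{11}$$

Take $j=i+1$ and use $\rho_i\le r_{i+1}+\delta_i$. This gives $s_{i+1}\le4r_{i+1}+5\delta_i$, so $s_{i+1}/r_{i+1}\le4+10\delta_i/r_i$. Taking $L^2$ norms,

$$\|s_{i+1}/r_{i+1}\|_{L^2}\le4+\tfrac12\|s_i/r_i\|_{L^2}.$$

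Thus $\mathbb E[s_i^2/r_i^2]\le64$ for all $i$.

For general $j>i$, (11) and (3) give

$$s_j\le4^{j-i}s_i+\sum_{l=i}^{j-1}(s_l+\delta_l).$$

So $x_j=(\mathbb E_is_j^2)^{1/2}$ satisfies $x_j\le4^{j-i}s_i+1.05\sum_{l=i}^{j-1}x_l$. By induction, $x_j\le2\cdot4^{j-i}s_i$. Therefore $\mathbb E[s_j^2/r_i^2]\le256\cdot16^{j-i}$ for $j\ge i$. By (9) and $r_i\ge D/i$, this expectation is also $\lesssim i^2$.

All $\tau$ epochs lie in the first $j_\tau=\lceil\log_2\tau\rceil$ stages. Put $\bar N_j=\sum_{i\le\min(j,j_\tau)}N_i$. Since $N_i\mu_j^2\lesssim\sigma^216^{i-j}/r_i^2$,

$$\mathbb E[\bar N_j\mu_j^2s_j^2]\lesssim\sigma^2\sum_{l\ge0}\min\{1,16^{-l}j_\tau^2\}\lesssim\sigma^2\log\log\tau. \tag{12}$$

**Summing over scales.** Lemma 7 gives $U_j\le4^{j+8}\theta+\Psi(\bar N_j)$. By (9), the first term contributes $O(\theta KD^2)$ to (10). For the second term, define

$$z_{jk}=\mathbb E\big[s_j^2\,\mathbf 1\{4^{k-1}<\bar N_j\le4^k\}\big],\qquad Z_k=\sum_jz_{jk}.$$

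By (12), $\mu_j^2z_{jk}\lesssim Y_k:=4^{-k}\sigma^2\log\log\tau$. The $\mu_j$ form a geometric sequence, so

$$\sum_j\mu_jz_{jk}\lesssim\sum_j\min\{\mu_jZ_k,\,Y_k/\mu_j\}\lesssim\sqrt{Y_kZ_k}.$$

Cauchy–Schwarz, Lemma 7 and (9) now give

$$\sum_j\mathbb E[\Psi(\bar N_j)\mu_js_j^2]\lesssim\sum_k\Psi(4^k)\sqrt{Y_kZ_k}\lesssim\sigma D\sqrt{V\log\log\tau}.$$

The algorithm does not depend on $\theta$, so we may take the infimum. ∎

## D Hidden chains used in App. E and App. F

For an integer $M$ and $\gamma>0$, define on $\mathbb R^M$

$$H(z)=\max_{\lambda\ge0,\ \sum_i\lambda_i\le1}\ \sum_{i=1}^M\Big[\lambda_i(1-i\gamma-z_i)-\frac\gamma4\lambda_i^2\Big].$$

This function is convex and nonnegative. Its gradient is minus the maximizer, so it has norm at most $1$ and is $(2/\gamma)$-Lipschitz. We have $H(\mathbf 1)=0$, and $H\le1$ on $z\ge0$. Taking $\lambda=e_M$ gives

$$H(z)\ge1-M\gamma-\gamma/4-z_M. \tag{13}$$

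We also need the following *chain property*. If $z\ge0$ and $z_i\le\gamma/4$, then the maximizer vanishes beyond index $i$, so $H(z)$ and $\nabla H(z)$ depend only on $z_1,\dots,z_i$. Indeed, the derivative of the objective in $\lambda_i$ is at least $1-i\gamma-3\gamma/4$. The derivative in any later variable is at most $1-(i+1)\gamma$.

Our instances consist of *blocks*, each with its own copy of $H$. The arguments of that copy are called *links*. Give each link a separate group of $d'$ coordinates, and choose its *position* $a$ uniformly from that group, independently across links. A link with scale $\kappa$ has value $\kappa w_a$. It is *low* if this value is at most $\gamma/4$. The domain is

$$W=\{w\ge0:\|w\|\le D/2\}.$$

Each construction specifies which samples *touch* a block, independently of the positions. Let $\nu(t)$ count the epochs before $t$ in which some sample touches the block. Its links of index greater than $\nu(t)$ are *hidden at $t$*.

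**Lemma 8.** *Suppose that, whenever all links hidden at $t$ are low at $w(t)$, the gradients of epoch $t$ are given by a rule that does not use the positions of links hidden at $t+1$. If $d'$ is large enough, then for every method, with probability at least $0.99$, all links hidden at $t$ are low at $w(t)$ for every $t\le\tau$.*

*Proof.* Condition on the samples and on the method's randomness. Simulate the method, answering by the stated rule in every epoch. The simulated $w(t)$ is independent of the positions hidden at $t$.

Let $\delta$ be the smallest threshold $\gamma/(4\kappa)$ among the links. At most $D^2/\delta^2$ coordinates of $w(t)$ exceed $\delta$. So a given hidden link fails to be low with probability at most $D^2/(\delta^2d')$. Take a union bound over links and epochs. When no failure occurs, the simulated and real runs coincide. ∎

We bound regret on average over the positions. Some fixed choice of positions then gives at least that regret.

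## E Proof of the lower bound in Theorem 1

**Dividing the radius.** We have $c(1)KD^2\le\Gamma\le mKD^2$. Set $\theta=\Gamma/(2KD^2)$. The definition of $\Gamma$ gives $V(\theta)\ge\theta^2K^2D^2/\sigma^2$.

For each $j\ge0$ with $4^j\theta<m$, let $t_j$ be the first epoch with $C(t_j)>4^j\theta$. Put $S_j=B_{2^{j+1}}(t_j)$. Epochs with $4^j\theta<C(t)\le4^{j+1}\theta$ have $\widetilde B(t)\ge S_j$. Hence $V(\theta)\le\sum_j16^{j+1}\theta^2/S_j$, and we can choose $D_j\ge0$ with

$$\sum_jD_j^2=D^2/4,\qquad S_jK^2D_j^2\le4\cdot16^j\sigma^2. \tag{14}$$

Keep an index $j$ if $D_j>0$ and $(2/3)^jD_j^2\ge(2/3)^iD_i^2$ for all $i>j$. Every other $j$ with $D_j>0$ satisfies $D_j^2\le(2/3)^{i-j}D_i^2$ for some kept $i>j$. The kept indices therefore have $\sum D_j^2\ge D^2/12$. From now on all indices are kept indices.

**The instance.** Block $j$ has $M_j=2^{j+3}$ links, with parameters

$$\gamma_j=\frac1{8M_j},\qquad \kappa_j=\frac{\sqrt{M_j}}{D_j},\qquad \epsilon_j=\frac{KD_j^2}{40M_j^2}.$$

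For $j\ge i$, the selection rule gives

$$\frac{\epsilon_j}{\epsilon_i}\le\Big(\frac38\Big)^{j-i},\qquad \frac{\kappa_i^2}{\kappa_j^2}\le\Big(\frac34\Big)^{j-i},\qquad \frac{\epsilon_j^2\kappa_j^2}{\epsilon_i^2\kappa_i^2}\le\Big(\frac3{16}\Big)^{j-i}. \tag{15}$$

Let $h_j(w)$ be the value of $H$ on block $j$. Define

$$\Omega_j=\Big(1+\sum_{i\le j}h_i^4\Big)^{1/4},\qquad f(w,x)=\sum_j\frac{x_j}{\beta_j}\,\epsilon_j(\Omega_j-1).$$

The $x_j$ are independent Bernoulli variables with means $\beta_j=\min\{1,8\epsilon_j^2\kappa_j^2/\sigma^2\}$.

Each $\Omega_j$ is the $\ell_4$ norm of nonnegative convex functions, so every loss is convex. The mean $F$ is nonnegative and vanishes when all links equal $1$. This requires squared norm $\sum D_j^2\le D^2/4$, so $F$ has a global minimizer in $W$.

**Smoothness and variance.** As a function of the $h_i$, $\Omega_j$ has partial derivatives $h_i^3/\Omega_j^3\in[0,1]$ and Hessian at most $3I$. Almost everywhere, $\nabla^2F$ is therefore bounded by a block-diagonal matrix whose block $i$ is the identity times

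$$\Big(\sum_{j\ge i}\epsilon_j\Big)\Big(\frac2{\gamma_i}+3\Big)\kappa_i^2\le\frac85\,\epsilon_i\,\frac{17M_i^2}{D_i^2}\le K.$$

Since $\nabla F$ is locally Lipschitz, it is $K$-Lipschitz.

On $W$ we have $h_i\le1$, and different blocks have orthogonal gradients. By (15), the variance is at most

$$\sum_j\frac{\sigma^2}{8\kappa_j^2}\sum_{i\le j}\kappa_i^2\frac{h_i^6}{\Omega_j^6}\le\frac{\sigma^2}2\sum_i\frac{h_i^4}{\Omega_i^6}\le\frac{\sigma^2}2\int_0^\infty\frac{ds}{(1+s)^{3/2}}=\sigma^2.$$

The instance is thus admissible, however many blocks it has.

**The regret.** A sample touches block $j$ if $x_i=1$ for some $i\ge j$. Otherwise its loss does not involve that block. Together with the chain property, this verifies the hypothesis of Lemma 8.

By (15), a sample touches block $j$ with probability at most $10\epsilon_j^2\kappa_j^2/\sigma^2$. By (14), $S_j$ times this probability is at most $2^j$. Counting the $2^{j+1}$ largest epochs separately, block $j$ has $\mathbb E\,\nu(t_j)\le3\cdot2^j$. Markov's inequality gives $\Pr(\nu(t_j)\ge M_j)\le3/8$.

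By Lemma 8, with probability at least $1/2$ the last link of block $j$ stays low through epoch $t_j$. In those epochs (13) gives $h_j\ge3/4$, and so $\Omega_j-1\ge1/15$. Summing the nonnegative contributions of the blocks,

$$R(\tau)\ge\sum_j\frac{C(t_j)\epsilon_j}{30}\gtrsim\theta K\sum_jD_j^2\gtrsim\Gamma.\qquad∎$$

## F Proof of Theorem 4

Let $J$ be the largest integer with $J^{10J}\le\tau$, so that $\log J\asymp\log\log\tau$. Throughout, $J$ is sufficiently large in terms of $KD/\sigma$. Put $t_k=J^{10k}$ for $k=1,\dots,J$.

**The paths.** On the base path $\pi_0$, let $b(t)=c(t)=1$ except for bursts $b(t_k)=c(t_k)=\tau\sqrt{t_k}$. Obtain $\pi_k$ by multiplying the $k$th burst by $\lceil\sqrt J\rceil$.

On any of these paths, take $\theta=\tau$. Epochs before $t_1$ do not enter (5). If $t_l$ is the latest burst at or before $t$, then $C(t)\le3c(t_l)$. At most $t_l/4$ minibatches are deleted, so $\widetilde B(t)\ge t_l/2$. Hence $V(\tau)\le\sum_l18c(t_l)^2/t_l\le90J\tau^2$, and

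$$\Gamma(\pi_k)\lesssim\sigma D\tau\sqrt J\qquad(0\le k\le J). \tag{16}$$

This order is exact on $\pi_0$, as stated in Sec. 5. If $\theta\le J\tau$, all earlier bursts are deleted from each $\widetilde B(t_l)$, so $V(\theta)\ge J\tau^2$. If $\theta>J\tau$, then $\theta KD^2\ge\sigma D\tau\sqrt J$.

**The instances.** Use $J$ blocks, each with $M=J+1$ links and $\gamma=J^{-3}$. The first $J$ links have scale $4\sqrt J/D$ and the last has scale $4/D$. Let $h_k$ be the value of $H$ on block $k$. Let $z_k$ be the value of its last link, and $w_{[k]}=Dz_k/4$ the corresponding coordinate. Put

$$\Lambda=\frac{\sqrt{\log J}}{32},\qquad \epsilon_k=\frac{\Lambda\sigma D}{\sqrt{t_k}},\qquad \beta_k=\frac{J^3}{t_k}.$$

Define a convex penalty $\psi$ by $\psi(0)=0$ and $\psi'(z)=\min\{2,(z/\gamma-1)_+\}$. It satisfies $\psi(z)\ge2z-4\gamma$.

Choose a smooth $u:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,\gamma/4]$ and $1$ on $[\gamma,\infty)$. Set $\chi_k=u(z_k)\prod_{l>k}(1-u(z_l))$, so that $\sum_k\chi_k\le1$. The base loss is

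$$f_0(w,x)=\sum_k\epsilon_k\Big[\frac{x_k}{\beta_k}h_k+\psi(z_k)\Big]+\frac\sigma{2\omega}\sum_k\chi_k\big[\zeta_k\sin(\omega w_{[k]})+\zeta_k'\cos(\omega w_{[k]})\big].$$

A sample consists of independent $x_k\sim\mathrm{Bernoulli}(\beta_k)$ and standard normal $\zeta_k,\zeta'_k$. The $k$th alternative removes one penalty:

$$f_k=f_0-\epsilon_k\psi(z_k).$$

**Admissibility.** The Bernoulli variables contribute gradient variance at most

$$\sum_k\frac{16J\epsilon_k^2}{D^2\beta_k}=\frac{16\Lambda^2\sigma^2}J\le\frac{\sigma^2}2.$$

The Gaussian part has mean zero and contributes $\frac{\sigma^2}4\sum_k(\chi_k^2+\|\nabla\chi_k\|^2/\omega^2)$. We choose $\omega$ large enough that this is at most $\sigma^2/2$.

Each mean loss is convex and separates over blocks. Its smoothness constant is at most $48J\epsilon_1/(\gamma D^2)=48\Lambda\sigma/(DJ)\le K$.

A penalized block is globally minimized when its last link equals $2\gamma$ and its other links equal $(M+2)\gamma$. At that point the maximizer in $H$ is $e_M$, so (13) is an equality, and $2\gamma$ minimizes $\psi(z)-z$. An unpenalized block is minimized at $\mathbf 1$, which needs squared norm $D^2/8$. The penalized blocks together need at most $J(M+2)^2\gamma^2D^2/8\le D^2/8$. So every instance has a global minimizer in $W$ and is admissible.

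It also follows that $\Delta$ is the sum of the nonnegative errors of the blocks. The minimum of $H+\psi$ is at most $1$. From (13) and $\psi(z)\ge2z-4\gamma$ we obtain

$$\Delta\ge\epsilon_k/3\quad\text{under }f_k\text{ if }z_k<\tfrac12,\quad\text{and under }f_0\text{ if }z_k\ge\tfrac12. \tag{17}$$

**Later blocks stay hidden.** A sample touches block $l$ if $x_l=1$. The functions $\psi',u,u'$ vanish at low links, so the hypothesis of Lemma 8 holds.

With probability at least $1-\sum_{l\ge2}t_{l-1}\beta_l\ge1-J^{-6}$, no block $l\ge2$ is touched in a non-burst epoch up to $t_{l-1}$. There are only $J<M$ bursts. On each of our paths and instances, Lemma 8 therefore gives, with probability at least $0.9$,

$$z_l\le\gamma/4\ \text{ at }w(t)\qquad\text{for all }l\ge2\text{ and }t\le t_{l-1}. \tag{18}$$

**The test.** Fix $k\ge1$. For $t<t_k$, call $w(t)$ *safe* if $z_l\le\gamma/4$ for all $l>k$ and, when $t$ is a burst, also $z_k\le\gamma/4$. On the event (18), all these iterates are safe.

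Stop the run at its first unsafe iterate, before returning gradients, or else once $w(t_k)$ is chosen. Let $P_k$ be the law of this stopped run under $(\pi_k,f_k)$, and $Q_k$ its law under $(\pi_0,f_0)$. Both laws include the positions and the method's randomness. The two paths agree before $t_k$, so the anytime method uses the same decision rules in both runs.

At a safe iterate with $z_k\le\gamma$, the two gradient laws coincide. If $z_k>\gamma$, the epoch has a single sample. In this case $\chi_k=1$, all other $\chi_l$ vanish, and all $\nabla\chi_l$ vanish. The gradient therefore has independent $N(0,\sigma^2/4)$ noise in coordinate $w_{[k]}$. The two laws differ by a shift of at most $8\epsilon_k/D$ in that coordinate, so their divergence is at most $128\Lambda^2/t_k$. By the chain rule,

$$\mathrm{KL}(P_k\|Q_k)\le128\Lambda^2=\tfrac18\log J.$$

Let $\mathcal A_k$ be the event that all iterates before $t_k$ are safe and $z_k\ge1/2$ at $w(t_k)$. There are two cases.

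*Case 1: $P_k(\mathcal A_k)<1/2$ for some $k$.* Under $(\pi_k,f_k)$, we then have $z_k<1/2$ at $w(t_k)$ with probability at least $0.4$. By (17), this burst alone gives

$$R(\tau)\ge0.4\,\tau\sqrt{Jt_k}\,\epsilon_k/3\gtrsim\Lambda\sigma D\tau\sqrt J.$$

*Case 2: $P_k(\mathcal A_k)\ge1/2$ for every $k$.* Data processing gives

$$\mathrm{KL}(P_k\|Q_k)\ge\tfrac12\log\frac1{Q_k(\mathcal A_k)}-\log2,$$

so $Q_k(\mathcal A_k)\ge J^{-1/4}/4$. By (17), the regret under $(\pi_0,f_0)$ satisfies

$$R(\tau)\ge\sum_{k=1}^J\tau\sqrt{t_k}\cdot\frac{J^{-1/4}}4\cdot\frac{\epsilon_k}3\gtrsim\Lambda\sigma D\tau J^{3/4}.$$

In either case, (16) shows that the regret on one of the paths is $\gtrsim\Lambda\,\Gamma$. Since $\Lambda\asymp\sqrt{\log\log\tau}$, the theorem follows. ∎
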